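# Training Data Subset Selection for Ridge Regression: How Many Examples Control the Error of Every Group?

Claude

*Autonomous unpublished manuscript*

## Abstract

A small training subset is useful only if the model trained on it meets the error bounds that the application requires. We determine, up to logarithmic factors, how small such a subset can be for $L_2$ regularized regression. Suppose that bounded data in $\mathbb R^d$ are divided into $Q$ groups, and that some predictor in the unit ball meets a prescribed squared error bound on each group. We show that, in the worst case,
$$
\widetilde\Theta\left(\frac{\sqrt D+\min\{Q,D\}}{\varepsilon}\right),\qquad D=\min\{d,1/\varepsilon\},
$$
selected examples are necessary and sufficient for ordinary ridge regression to meet every bound within $\varepsilon$. The learner receives no weights, constraints or group labels. In high dimension, about $\varepsilon^{-3/2}$ examples suffice for up to $\varepsilon^{-1/2}$ groups, whereas a random sample needs $\varepsilon^{-2}$ examples for a single group. Our algorithm, SelBal, alternates between a concave program with a volumetric barrier and a discrepancy-based rounding step. Its guarantee extends to the population error. The lower bounds hold for every selection, even if the regularizer is tuned afterwards.

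## 1 Introduction

Storing a large dataset and repeatedly training on it is expensive. Data selection reduces this cost by keeping a few examples, at the risk of a less accurate model. The loss of accuracy can also fall unevenly on subpopulations. Sivasubramanian, Iyer, Ramakrishnan and De [1] therefore proposed to select an unweighted subset for $L_2$ regularized regression under error bounds on $Q$ groups of validation examples. Their algorithm, SelCon, approximately minimizes a constrained training loss for a given subset size.

That guarantee does not say what the subset size should be. Moreover, the bounds are enforced by keeping all the validation examples in the training objective, weighted by Lagrange multipliers. This leaves a basic question open: *how many examples are needed if the subset alone must control the error?*

### 1.1 Present work

We answer this question for linear and kernel predictors.

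**Characterization of the subset size.** We prove upper and lower bounds that match, up to a power of $\log(1/\varepsilon)$, in the accuracy, the dimension and the number of groups (Theorem 1). For one group, a random sample needs $\Omega(D/\varepsilon)$ examples, whatever the learner [3]. Selection replaces $D$ by $\sqrt D$. The dimension-free excess error with $k$ examples thus improves from $k^{-1/2}$ to about $k^{-2/3}$, and no further. The cost of the constraints is additive, so the first $\sqrt D$ of them are essentially free.

**Algorithm for data selection.** Rounding fractional example weights disturbs the trained model, and repairing the disturbance requires another rounding. We design a barrier under which these disturbances decay geometrically (Section 4).

**Control of the generalization error.** From $N$ samples per group, SelBal keeps $\widetilde O(N^{3/4}+Q\sqrt N)$ examples in total. The resulting model meets all population error bounds within $O(\sqrt{\log(2Q)/N})$ (Theorem 8).

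### 1.2 Related work

Hanneke et al. [4] study selection for a fixed learning rule. For least squares they allow weights, as do Zhang [5] and classical regression coresets [7]. Borodow [6] treats unweighted, unregularized least squares under bounded leverage. He measures relative error and allows large residuals, and in that model seeing the labels gains only a constant factor. Regularized volume sampling [8] selects unweighted subsets for ridge regression without looking at the labels.

The closest results use discrepancy theory. Karnin and Liberty [9] obtain coresets of size $O(\sqrt d/\varepsilon)$ that approximate analytic losses uniformly over a ball. Our upper bound for $Q=1$ and $d\le1/\varepsilon$ can be deduced from their work, and we do not claim that case as new. Uniform approximation, however, needs order $\varepsilon^{-2}$ points in high dimension. Lower bounds for it also do not apply to arbitrary selections. Gong, Choi and Dwivedi [10] apply kernel thinning to ridge regression for one distribution. They assume a well-specified model, Gaussian noise, and a covariate density bounded above and below.

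Discarding data can improve the worst-group error [11, 12], and sampling from the worst group is a known route to min-max fairness [13]. Our simple bound for many groups (Proposition 4) combines the latter idea with the standard analysis of online ridge regression [14]. To our knowledge, the $\varepsilon^{-3/2}$ rate, the additive dependence on $Q$, and the lower bounds are new.

Our rounding combines the Gram–Schmidt walk [15], bitwise rounding [16], and the device of appending coordinate vectors [17]. The barrier is inspired by Vaidya's volumetric barrier [18] and by $D_s$-optimal design [19].

## 2 Problem formulation

### 2.1 Notation

The examples $(x_i,y_i)\in\mathbb R^d\times\mathbb R$ satisfy $\|x_i\|\le1$ and $|y_i|\le1$. Their indices are partitioned into finite nonempty groups $V_1,\dots,V_Q$, with errors
$$
L_q(w)=\frac1{|V_q|}\sum_{i\in V_q}(y_i-w^\top x_i)^2 .
$$
We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|z\|_M^2=z^\top Mz$. A random vector $Y$ has *variance proxy* $\sigma^2$ if $\mathbb E\exp(b^\top Y)\le\exp(\sigma^2\|b\|^2/2)$ for all $b$. The letters $c,C$ denote positive absolute constants. Throughout, $0<\varepsilon\le1$ and $D=\min\{d,1/\varepsilon\}$.

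### 2.2 Problem setting for data selection

As in [4, 6], a *selection* $S$ is a multiset of examples, and $|S|$ counts every repetition. The learner returns
$$
w_\Lambda(S)=\arg\min_w\ \Lambda\|w\|^2+\sum_{i\in S}(y_i-w^\top x_i)^2 .
$$
This is the training objective of [1], with $\Lambda=\lambda|S|$ and with the constraints removed.

We call error bounds $\delta_1,\dots,\delta_Q$ *feasible* if some $u$ with $\|u\|\le1$ has $L_q(u)\le\delta_q$ for all $q$. Let $k^*(\varepsilon,d,Q)$ be the least $k$ with the following property. For all data and all feasible bounds, some selection with $|S|\le k$ and some $\Lambda>0$ satisfy
$$
L_q(w_\Lambda(S))\le\delta_q+\varepsilon\qquad\text{for all }q\in[Q]. \tag{1}
$$

**Discussion of the setting.** In [1] the groups are held out and the learner sees them. Here the selection is drawn from the groups and the learner sees nothing else. Section 4.3 transfers the bounds to unseen data. Upper bounds that do not depend on $d$ also hold for every kernel with $K(x,x)\le1$, by working in the span of the data.

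## 3 Characterization of $k^*$

**Theorem 1.** *For all $d\ge3$, $Q\ge1$ and $\varepsilon\le2^{-10}$,*
$$
c\,\frac{\sqrt D+\min\{Q,D\}}{\varepsilon}\ \le\ k^*(\varepsilon,d,Q)\ \le\ C\log^9(1/\varepsilon)\,\frac{\sqrt D+\min\{Q,D\}}{\varepsilon}.
$$
*The lower bound holds even when all the $\delta_q$ are equal. In the upper bound, $\Lambda$ depends only on $\varepsilon,d,Q$.*

For $d\ge1/\varepsilon$ this gives three regimes.

| Number of groups | Subset size, up to logarithms |
|---|---|
| $Q\le\varepsilon^{-1/2}$ | $\varepsilon^{-3/2}$ |
| $\varepsilon^{-1/2}\le Q\le\varepsilon^{-1}$ | $Q/\varepsilon$ |
| $Q\ge\varepsilon^{-1}$ | $\varepsilon^{-2}$ |

### 3.1 Lower bounds

The lower bound follows from two constructions (proofs in Appendices A.1 and A.2). Both assume $d\ge3$ and $\varepsilon\le2^{-10}$, and both use a common error bound.

**Proposition 2.** *For every $Q\ge1$, $k^*\ge c\sqrt D/\varepsilon$.*

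**Proposition 3.** *For every $Q\ge3$, $k^*\ge c\min\{Q,D\}/\varepsilon$.*

*Proof sketch:* One weak, noiseless feature forces $\Lambda=O(\varepsilon|S|)$. With so little regularization, the integer counts in a small selection confine the other coordinates of the model to a grid that is too coarse.

### 3.2 Upper bounds

For $Q\le D$, the upper bound is Theorem 7 below. For $Q>D$, a greedy rule suffices (proof in Appendix A.3).

**Proposition 4.** *For every $Q$, $k^*\le\min\{64/\varepsilon^2,\ Cd\log(2/\varepsilon)/\varepsilon\}$.*

## 4 The SelBal algorithm

SelBal takes any $u$ with $\|u\|\le1$ and selects examples on which ridge regression is nearly as good as $u$ for every group. A feasible $u$ can be found by convex programming.

### 4.1 Outline of SelBal

Put $r_i=y_i-u^\top x_i$, so that $|r_i|\le2$. Let $\Sigma_q$ and $\gamma_q$ be the averages of $x_ix_i^\top$ and $r_ix_i$ over $V_q$. The excess error at $u+z$ is
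$$
c_q(z)=L_q(u+z)-L_q(u)=\|z\|_{\Sigma_q}^2-2\gamma_q^\top z .
$$
The algorithm maintains a selection $S$ and a point $z$ with small excess errors. It drives the residual of the normal equations,
$$
\rho(S,z)=\sum_{i\in S}r_ix_i-\Lambda u-A_Sz,\qquad A_S=\Lambda I+\sum_{i\in S}x_ix_i^\top,
$$
towards zero. This suffices because
$$
w_\Lambda(S)=u+z+A_S^{-1}\rho(S,z). \tag{2}
$$

For a large absolute constant $C_0$, the parameters are
$$
T=\lceil C_0\log(2Q/\varepsilon)\rceil,\quad \Lambda=T^8(\sqrt D+Q),\quad\tau=1/\Lambda,\quad\eta=\frac{\varepsilon}{3T},\quad\kappa=T^4 .
$$
Round $t$ uses $\eta_t=2t\eta$ and $\kappa_t=2(T-t+1)\kappa$.

**The barrier.** For fractional group counts $\nu\in\mathbb R_+^Q$, write $|\nu|=\sum_q\nu_q$ and $A=A(\nu)=\Lambda I+\sum_q\nu_q\Sigma_q$. Let the columns of $\Gamma$ be a basis of $\operatorname{span}\{\gamma_q\}$. Define
$$
\begin{aligned}
\Phi(\nu)&=-\log\det(\Gamma^\top A^{-1}\Gamma)+\tau\log\det A+\sum_q\log(\Lambda+\nu_q),\\
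P(\nu)&=A^{-1}\Gamma(\Gamma^\top A^{-1}\Gamma)^{-1}\Gamma^\top A^{-1}.
\end{aligned}
$$
If the span is trivial, omit the first term and put $P=0$. The matrix $A^{1/2}PA^{1/2}$ is an orthogonal projection of rank at most $Q$, and $\gamma_q^\top(A^{-1}-P)=0$ for all $q$. The next lemma is proved in Appendix B.1.

**Lemma 5.** *The function $\Phi$ is concave, with partial derivatives*
$$
\pi_q(\nu)=\operatorname{tr}(P\Sigma_q)+\tau\operatorname{tr}(A^{-1}\Sigma_q)+\frac1{\Lambda+\nu_q}.
$$
*For all $\nu,\mu\ge0$, we have $\Sigma_q\preceq\pi_q(\nu)A(\nu)$ and*
$$
\kappa_1\sum_q\mu_q\pi_q(\nu+\mu)\le\Lambda/T^2+\eta|\mu|. \tag{3}
$$

The quantity $\pi_q$ measures the disturbance caused by rounding one example of group $q$. SelBal keeps each group inside its error bound by a margin proportional to $\pi_q$.

**Balanced rounding.** Fractional counts are converted to examples as follows (proof in Appendix B.2).

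**Lemma 6.** *Let $\|b_i\|^2\le\tau$, $|r_i|\le2$ and $\omega_i\ge0$ for $i\in[n]$. Suppose that $\sum_i\omega_ib_ib_i^\top\preceq I$ and $\sum_i\omega_i\le\exp(p)$, for an integer $1\le p\le1/\tau$. One can sample $m_i\in\{\lfloor\omega_i\rfloor,\lceil\omega_i\rceil\}$ in polynomial time so that $\Delta=m-\omega$ satisfies:*

1. *$\mathbb E\Delta=0$, and $\mathbb E\|\sum_i\Delta_if_i\|^2\le C\sum_i\omega_i\|f_i\|^2$ for all fixed vectors $f_i$;*
2. *$\sum_i\Delta_ir_ib_i$ has variance proxy $C\tau$;*
3. *$\mathbb E\|\sum_i\Delta_ib_ib_i^\top\|\le C\sqrt{\tau p}$.*

**The iterative procedure.** Below, $C_1$ is a large absolute constant determined by Lemma 6. The constant $C_0$ is chosen after $C_1$.

**Algorithm 1 (SelBal).** Start with $S=\emptyset$, $\nu=0$, $z=0$. Perform the following steps for $t=1,\dots,T$, and then return $S$.

1. Put $A=A(\nu)$, $\rho=\rho(S,z)$ and $a=z+A^{-1}\rho$.
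2. Find $\mu\in\mathbb R_+^Q$ maximizing the concave function
$$
\min_v\Big\{\|v-a\|_A^2+\sum_q\mu_qc_q(v)\Big\}+\kappa_t\Phi(\nu+\mu)-\eta_t|\mu|. \tag{4}
$$
Let $v$ be the inner minimizer. Write $A',P',\pi'_q$ for the values at $\nu+\mu$.
3. Apply Lemma 6 with $p=T$, $b_i=A'^{-1/2}x_i$, and $\omega_i=\mu_q/|V_q|$ for $i\in V_q$. Put
$$
G=\sum_i\Delta_ir_ix_i,\qquad H=\sum_i\Delta_ix_ix_i^\top,\qquad\zeta=(A'^{-1}-P')G .
$$
Redraw until the following tests pass:
   - (T1) $\sum_im_i\le20|\mu|$.
   - (T2) $\|A'^{-1/2}HA'^{-1/2}\|\le C_1\sqrt{\tau T}$.
   - (T3) $\|G\|_{P'}^2+\tau\|G\|^2_{A'^{-1}}\le C_1\sum_q\mu_q\pi'_q$.
   - (T4) $\|Hv\|^2_{A'^{-1}}\le C_1\tau\sum_q\mu_q\|v\|_{\Sigma_q}^2$.
   - (T5) $\|\zeta\|_M^2\le C_1T\tau\operatorname{tr}(A'^{-1}M)$ for $M=A'$, for each $M=\Sigma_q$, and for each $M=\Sigma_qvv^\top\Sigma_q$.
4. Add $m_i$ copies of example $i$ to $S$. Set $\nu\leftarrow\nu+\mu$ and $z\leftarrow v+\zeta$.

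### 4.2 Approximation guarantee

Our main technical result is proved in Appendix B.3.

**Theorem 7.** *Each draw in Step 3 passes the tests with probability at least $3/4$. The returned selection satisfies*
$$
|S|\le\bar k:=240\,T^9\,\frac{\sqrt D+Q}{\varepsilon},\qquad L_q(w_\Lambda(S))\le L_q(u)+\varepsilon\quad\text{for all }q .
$$

*Proof sketch:* Step 2 removes the current residual using fractional counts. Because of the margins, it uses little of any group whose rounding would be disruptive. The rounding error then has two parts. The part $\zeta$ may be long, but it is orthogonal to every $\gamma_q$ and barely changes the predictions, so it is absorbed into $z$. The rest becomes the next residual, and our bound on its norm halves in every round.

**Discussion of cost and repetitions.** The algorithm solves $T$ concave programs in $Q$ variables and makes $O(T)$ expected calls to Lemma 6. We assume real arithmetic and exact solutions of these programs. The selector reads all the data, so the savings are in storage and in later training runs.

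Repetitions cannot be forbidden in general, since the instance in Proposition 3 has only $O(Q)$ examples. SelBal avoids them when every $|V_q|\ge20\bar k^2$. In that case $\omega_i\le1/(20\bar k)$, so $m_i\le1$, and a draw meets the current $S$ with probability at most $1/20$. Rejecting such draws leaves acceptance probability above $1/2$ and produces an ordinary subset.

### 4.3 Application to fair regression

Fair regression with bounded group loss [2] asks for error bounds at the population level. Let $V_q$ consist of $N$ independent draws from a distribution $\mathcal P_q$ on $\{\|x\|\le1,|y|\le1\}$. Write $\mathcal L_q$ for the population squared error. The next result is proved in Appendix B.4.

**Theorem 8.** *Suppose that some $u^*$ in the unit ball has $\mathcal L_q(u^*)\le\delta_q$ for all $q$. Run SelBal with a minimizer $u$ of $\max_q(L_q-\delta_q)$ over the unit ball. With probability at least $0.9$,*
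$$
\mathcal L_q(w_\Lambda(S))\le\delta_q+2\varepsilon+C\sqrt{\log(2Q)/N}\qquad\text{for all }q .
$$

Taking $\varepsilon=N^{-1/2}$ gives $|S|=\widetilde O(N^{3/4}+Q\sqrt N)$. For $d\ge\sqrt N$ and $Q\le\sqrt N$, this size is optimal up to logarithms. To see this, let $\mathcal P_q$ be uniform on the groups in Propositions 2 and 3, and note that a selection from a sample is a selection from the support.

## 5 Conclusion

The choice of examples alone can make ridge regression meet any feasible collection of group error bounds. We determined the number of examples required, up to logarithmic factors that we did not optimize. It remains open whether these factors can be removed, whether the same law holds for logistic regression, and what happens for networks that learn their features.

## References

1. D. Sivasubramanian, R. Iyer, G. Ramakrishnan, A. De. Training data subset selection for regression with controlled generalization error. ICML, 2021. arXiv:2106.12491.
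2. A. Agarwal, M. Dudík, Z. S. Wu. Fair regression: quantitative definitions and reduction-based algorithms. ICML, 2019.
3. O. Shamir. The sample complexity of learning linear predictors with the squared loss. JMLR, 2015.
4. S. Hanneke, S. Moran, A. Shlimovich, A. Yehudayoff. Data selection for ERMs. COLT, 2025.
5. G. Zhang. Exact risk ratios for weighted data selection in linear regression. arXiv:2608.28007, 2026.
6. E. Borodow. The value of labels in data selection for least squares. arXiv:2611.28169, 2026.
7. C. Boutsidis, P. Drineas, M. Magdon-Ismail. Near-optimal coresets for least-squares regression. IEEE Trans. Inf. Theory, 2013.
8. M. Dereziński, M. Warmuth. Subsampling for ridge regression via regularized volume sampling. AISTATS, 2018.
9. Z. Karnin, E. Liberty. Discrepancy, coresets, and sketches in machine learning. COLT, 2019.
10. A. Gong, K. Choi, R. Dwivedi. Supervised kernel thinning. NeurIPS, 2024.
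11. K. Chaudhuri, K. Ahuja, M. Arjovsky, D. Lopez-Paz. Why does throwing away data improve worst-group error? arXiv:2205.11672, 2022.
12. S. Jain et al. Data debiasing with datamodels (D3M): improving subgroup robustness via data selection. arXiv:2406.16846, 2024.
13. J. Abernethy et al. Active sampling for min-max fairness. ICML, 2022.
14. K. Azoury, M. Warmuth. Relative loss bounds for on-line density estimation with the exponential family of distributions. Machine Learning, 2001.
15. N. Bansal, D. Dadush, S. Garg, S. Lovett. The Gram–Schmidt walk: a cure for the Banaszczyk blues. STOC, 2018. arXiv:1708.01079.
16. L. Lovász, J. Spencer, K. Vesztergombi. Discrepancy of set-systems and matrices. European J. Combin., 1986.
17. C. Harshaw, F. Sävje, D. Spielman, P. Zhang. Balancing covariates in randomized experiments with the Gram–Schmidt walk design. JASA, 2024.
18. P. Vaidya. A new algorithm for minimizing convex functions over convex sets. Math. Programming, 1996.
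19. J. Kiefer. Optimum designs in regression problems, II. Ann. Math. Statist., 1961.
20. R. Vershynin. *High-Dimensional Probability*, first edition. Cambridge University Press, 2018.
21. J. Tropp. Second-order matrix concentration inequalities. Appl. Comput. Harmon. Anal., 2018.

# Appendix

## A Proofs of the technical results in Section 3

### A.1 Proof of Proposition 2

It suffices to construct one group, since it can be duplicated. Let $s$ be the largest integer with $2s^2+1\le d$ and $s^2\le1/(1024\varepsilon)$. Then $s\ge1$ and $s\ge c\sqrt D$. Fix a rational $\theta\in[64\varepsilon,128\varepsilon]$, and put $\alpha=1/(4s)$.

Use the basis vectors $e_0,\dots,e_{2s^2}$, and write $\mathbf 1=\sum_{j=1}^{2s^2}e_j$. Define $u_0=1/2$, $u_j=\alpha$ for $1\le j\le s^2$, and $u_j=-\alpha$ for $s^2<j\le2s^2$. Then $\|u\|\le1$ and $\mathbf 1^\top u=0$. The group has the following composition.

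| Example | Fraction of the group |
|---|---|
| $(\sqrt\theta\,e_0,\ \sqrt\theta/2)$ | $1/4$ |
| $(4\theta\mathbf 1,\ 1)$ | $1/4$ |
| $(e_j,\ -1)$, for each $1\le j\le2s^2$ | $\theta/(1+u_j)$ |
| $(0,0)$ | the remainder |

Since $s^2\theta\le1/8$, these are valid rational fractions and all features have norm at most one. The average of $(y-u^\top x)x$ is $\theta\mathbf 1-\theta\mathbf 1=0$. With $\delta=L_1(u)$, it follows that
$$
L_1(w)-\delta\ \ge\ \frac\theta4\Big(w_0-\frac12\Big)^2+\frac14(4\theta\mathbf 1^\top w)^2+\frac{4\theta}5\sum_{j=1}^{2s^2}(w_j-u_j)^2 .
$$

Suppose that $w=w_\Lambda(S)$ satisfies (1), and put $k=|S|$. The first two terms give $w_0\ge1/4$ and $|4\theta\mathbf 1^\top w|\le1$. Since $\frac45\theta s^2\alpha^2>\varepsilon$, each half of the coordinates contains an index with $|w_j-u_j|<\alpha$. Thus there are $j,j'\ge1$ with
$$
-2\alpha<w_{j'}<0<w_j<2\alpha .
$$

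Let $k_0$, $k'$ and $k_l$ count the selected examples of the first type, the second type, and the type $(e_l,-1)$. We have $w_0=\theta k_0/(2(\theta k_0+\Lambda))$, so $w_0\ge1/4$ forces $\Lambda\le\theta k$. The normal equation for each coordinate $1\le l\le 2s^2$ reads
$$
(\Lambda+k_l)(1+w_l)=b,\qquad b:=\Lambda+4\theta k'(1-4\theta\mathbf 1^\top w)\le9\theta k .
$$
Taking $l=j$ shows that $b>0$. Hence the integer $k_{j'}-k_j$ is positive, and
$$
1\le k_{j'}-k_j=\frac b{1+w_{j'}}-\frac b{1+w_j}\le\frac{4\alpha b}{1-4\alpha^2}\le54\alpha\theta k .
$$
Therefore $k\ge s/(1728\varepsilon)$. ∎

### A.2 Proof of Proposition 3

Let $p=\min\{\lfloor(Q-1)/2\rfloor,\ d-1,\ \lfloor1/(32\varepsilon)\rfloor\}$, so that $p\ge c\min\{Q,D\}$. Put $\alpha=8\varepsilon$, $\theta=32\varepsilon$ and $\delta=1/4+\alpha^2$. Take the groups
$$
\begin{aligned}
V_0&=\{(\sqrt\theta\,e_0,\sqrt\theta/2),\ (0,\sqrt{2\delta})\},\\
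V_{j,\pm}&=\{(e_j,\pm\tfrac12),\ (0,\tfrac12\pm\alpha)\},\qquad j\in[p],
\end{aligned}
$$
and duplicate groups to reach $Q$. The vector $u=(1/2,\alpha,\dots,\alpha)\in\mathbb R^{p+1}$ lies in the unit ball and has error exactly $\delta$ on every group.

Suppose that $w=w_\Lambda(S)$ satisfies (1), and put $k=|S|$. The excess on $V_0$ is $\frac\theta2(w_0-\frac12)^2$. So $w_0\ge1/4$, and $\Lambda\le\theta k$ as in A.1.

By convexity, the excesses on $V_{j,+}$ and $V_{j,-}$ are at least $(\frac12-\alpha)(\alpha-w_j)$ and $(\frac12+\alpha)(w_j-\alpha)$. Hence $4\varepsilon\le w_j\le12\varepsilon$.

If $k_j$ selected examples have feature $e_j$, then $w_j$ is an integer divided by $2(k_j+\Lambda)$. Thus $k_j+\Lambda\ge1/(24\varepsilon)$. Summing over $j$ and using $p\Lambda\le p\theta k\le k$ gives $k\ge p/(48\varepsilon)$. ∎

### A.3 Proof of Proposition 4

Let $u$ be feasible, let $\Lambda\ge1$, and write $\ell_i(w)=(y_i-w^\top x_i)^2$. Start from $S=\emptyset$. While $w=w_\Lambda(S)$ violates (1), some example has $\ell_i(w)>\ell_i(u)+\varepsilon$. Add it to $S$.

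Let $R\ge0$ be the training objective at $u$ minus its minimum. Initially $R\le\Lambda$. Put $h=x_i^\top A_S^{-1}x_i\le1$. Adding example $i$ raises the minimum by $\ell_i(w)/(1+h)$ and multiplies $\det A_S$ by $1+h$. So $R$ changes by
$$
-\frac{\ell_i(w)-\ell_i(u)}{1+h}+\frac{h\,\ell_i(u)}{1+h}\ \le\ -\frac\varepsilon2+4\log(1+h).
$$
After $k$ steps,
$$
k\varepsilon/2\le\Lambda+4\log\det(A_S/\Lambda)\le\Lambda+4\min\{k/\Lambda,\ d\log(1+k/d)\}.
$$
Choosing $\Lambda=16/\varepsilon$ gives $k\le64/\varepsilon^2$. Choosing $\Lambda=d$ gives $k\le Cd\log(2/\varepsilon)/\varepsilon$. ∎

## B Proofs of the technical results in Section 4

Constants $C$ in this appendix may depend on $C_1$, but not on $C_0$. We can therefore assume that $T$ exceeds any of them. We often use
$$
\tau\le1/\kappa,\qquad\tau^2D\le T^{-16}. \tag{5}
$$

### B.1 Proof of Lemma 5

For every vector $b$,
$$
b^\top(\Gamma^\top A^{-1}\Gamma)^{-1}b=\min\{z^\top Az:\Gamma^\top z=b\}.
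$$
Hence $(\Gamma^\top A^{-1}\Gamma)^{-1}$ is increasing and concave in $A$ in the semidefinite order. Since $\log\det$ is increasing and concave, the first term of $\Phi$ is concave. The other two terms are clearly concave. Differentiation gives the formula for $\pi_q$.

Since $\Sigma_q\preceq I$, we have $(\Lambda+\nu_q)\Sigma_q\preceq A$, and so $\Sigma_q\preceq\pi_qA$.

The matrix $\sum_q\mu_q\Sigma_q$ is at most $A(\nu+\mu)$ and has trace at most $|\mu|$. Therefore
$$
\sum_q\mu_q\pi_q(\nu+\mu)\le Q+\tau\min\{d,\tau|\mu|\}+Q .
$$
Recall that $\kappa_1=2T^5$, so $\kappa_1(2Q+\sqrt D)\le\Lambda/T^2$. If $d\le1/\varepsilon$, then $\tau d\le\sqrt D$. Otherwise (5) gives $\kappa_1\tau^2\le\eta$. In both cases (3) follows. ∎

### B.2 Proof of Lemma 6

We use three published results. Here $g$ is a standard Gaussian vector.

- **Gram–Schmidt walk** [15, Theorem 1.3]. Given vectors $v_i$ of norm at most one, one can sample signs $s_i$ in polynomial time so that $\sum_is_iv_i$ has variance proxy $40$.
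- **Talagrand's comparison inequality** [20, Section 8.6]. If $s$ has variance proxy $\sigma^2$, then $\mathbb E F(s)\le C\sigma\,\mathbb EF(g)$ for every seminorm $F$.
- **Noncommutative Khintchine inequality** (Lust-Piquard; see [21]). For symmetric matrices $M_i$ and an integer $p\ge1$,
$$
\mathbb E\Big\|\sum_ig_iM_i\Big\|\le\sqrt{2p}\,\Big(\operatorname{tr}\Big[\Big(\sum_iM_i^2\Big)^p\Big]\Big)^{1/(2p)} .
$$

**Construction.** Let $J=\lceil\log_2n\rceil$. Round each $\omega_i$ independently and without bias to an adjacent multiple of $2^{-J}$, and call the result $\omega^J$.

For $j=J,\dots,1$, let $I_j$ be the set of indices for which $2^j\omega_i^j$ is odd. Run the walk on the vectors
$$
\frac1{\sqrt2}\Big(\frac{r_ib_i}{2\sqrt\tau},\ e_i\Big),\qquad i\in I_j .
$$
Set $\omega_i^{j-1}=\omega_i^j+2^{-j}s_i$ on $I_j$, and leave the other coordinates unchanged. Return $m=\omega^0$. No coordinate crosses an integer, so $m_i\in\{\lfloor\omega_i\rfloor,\lceil\omega_i\rceil\}$.

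Conditionally on the past, $s$ has variance proxy $80$, and hence mean zero. Likewise, $\sum_is_ir_ib_i$ has variance proxy $320\tau$. Thus the successive weight vectors form a martingale. Note also that $2^{-j}\le\omega^j_i$ on $I_j$.

**Part 1.** By summing over coordinates, we may assume that the $f_i$ are scalars. Level $j$ contributes variance at most
$$
80\cdot4^{-j}\,\mathbb E\sum_{i\in I_j}f_i^2\le80\cdot2^{-j}\sum_i\omega_if_i^2 .
$$
The initial rounding contributes at most $2^{-J}\sum_i\omega_if_i^2$. Martingale increments are orthogonal, so these bounds add.

**Part 2.** The initial rounding contributes a centered vector of norm at most $2\sqrt\tau$, which has variance proxy $4\tau$. Level $j$ has conditional variance proxy $320\cdot4^{-j}\tau$. Conditional variance proxies add.

**Part 3.** Put
$$
X_j=2^{-j}\sum_{i\in I_j}s_ib_ib_i^\top,\qquad W_j=\sum_i\omega_i^jb_ib_i^\top,\qquad U=\sum_j\mathbb E\|X_j\|.
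$$
The initial rounding changes $\sum_i\omega_ib_ib_i^\top$ by at most $\tau\le1$ in norm. Hence $\mathbb E\|W_j\|\le2+U$. Also $\mathbb E\operatorname{tr}W_j\le\exp(p)$.

We have $\sum_{i\in I_j}(b_ib_i^\top)^2\preceq\tau2^jW_j$. The comparison and Khintchine inequalities therefore give
$$
\mathbb E\big[\|X_j\|\,\big|\,\omega^j\big]\le C2^{-j/2}\sqrt{\tau p}\,(\operatorname{tr}W_j^p)^{1/(2p)} .
$$
Moreover,
$$
(\operatorname{tr}W_j^p)^{1/p}\le\|W_j\|^{1-1/p}(\operatorname{tr}W_j)^{1/p}\le3\big(\|W_j\|+\exp(-p)\operatorname{tr}W_j\big).
$$
Jensen's inequality and summation over $j$ yield $U\le C\sqrt{\tau p(3+U)}$. Since $\tau p\le1$, this implies $U\le C\sqrt{\tau p}$. Adding the initial error $\tau$ completes the proof. ∎

### B.3 Proof of Theorem 7

Let $z_t,\rho_t,\nu^t$ be the values after round $t$, and put $A_t=A(\nu^t)$. Let $H_t,\zeta_t$ come from the accepted draw. Define
$$
Z_t=\begin{cases}0&\text{if }d\le1/\varepsilon,\\ \zeta_1+\dots+\zeta_t&\text{if }d>1/\varepsilon.\end{cases}
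$$
Each $\zeta_s$ is orthogonal to every $\gamma_q$. Test (T5) gives $\|\zeta_s\|^2_{\Sigma_q}\le C_1T\tau^2$. When $d>1/\varepsilon$, (5) gives $C_1T^3\tau^2\le\eta$. So in both cases, after every completed round,
$$
c_q(Z_t)=\|Z_t\|_{\Sigma_q}^2\le\eta . \tag{6}
$$

We prove three invariants by induction on $t$.

- (I1) If $t\ge1$, then $c_q(z_t)+(\kappa_t-\kappa)\pi_q(\nu^t)\le\eta_t+\eta$ for all $q$.
- (I2) $\|\rho_t\|^2_{A_t^{-1}}\le4^{-t}\Lambda$.
- (I3) $\|z_t-Z_t\|_{A_t}\le(2-2^{1-t}+2t/T)\sqrt\Lambda$.

They hold at $t=0$, since $z_0=0$ and $\rho_0=-\Lambda u$. Assume that they hold at $t-1$. Use the notation of round $t$, and put $h=v-z$ and $\pi_q=\pi_q(\nu)$.

**Step 1: optimality conditions.** The first term of (4) is at most $\|a\|_A^2$, as seen by taking $v=0$. The barrier grows at most logarithmically in $|\mu|$. Hence a maximizer exists. The inner minimizer is unique, and the first-order conditions in $\mu$ are
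$$
c_q(v)+\kappa_t\pi'_q\le\eta_t,\quad\text{with equality if }\mu_q>0. \tag{7}
$$
The inner objective is a quadratic with matrix $A'$. Its stationarity condition is
$$
A'h=\rho+\sum_q\mu_q(\gamma_q-\Sigma_qz). \tag{8}
$$
Expanding it around $v$, and dropping $\|v-a\|_A^2\ge0$, gives for every $\bar z$
$$
\|\bar z-v\|_{A'}^2\le\|\bar z-a\|_A^2+\sum_q\mu_q\big(c_q(\bar z)-c_q(v)\big). \tag{9}
$$

**Step 2: the fractional batch is small.** We claim that
$$
\beta:=\|h\|_{A'}^2+\eta|\mu|+\kappa\sum_q\mu_q\pi'_q\le3\cdot4^{1-t}\Lambda . \tag{10}
$$
Taking $\bar z=z$ in (9) and using (I2),
$$
\|h\|_{A'}^2+\sum_q\mu_q\big(c_q(v)-c_q(z)\big)\le4^{1-t}\Lambda .
$$

For $t\ge2$, (I1) reads $c_q(z)\le\eta_t-\eta-(\kappa_t+\kappa)\pi_q$. Concavity of $\Phi$ gives $\sum_q\mu_q\pi_q\ge\sum_q\mu_q\pi'_q$. Together with (7), these show that the last displayed sum is at least $\eta|\mu|+\kappa\sum_q\mu_q\pi_q'$. This proves (10).

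For $t=1$, we have $c_q(z)=0$. Then (7) and (3) give $\|h\|^2_{A'}+\eta|\mu|\le2\Lambda$. Since $\kappa=\kappa_1/(2T)$, a second use of (3) gives $\kappa\sum_q\mu_q\pi'_q\le\Lambda$. So (10) holds here too.

**Step 3: the tests pass.** By (10), $|\mu|\le3\Lambda/\eta\le\exp(T)$ when $C_0$ is large. Also $\|b_i\|^2\le\tau$, $\sum_i\omega_ib_ib_i^\top\preceq I$ and $T\le1/\tau$. So Lemma 6 applies.

Part 1 of the lemma bounds the expectations of the left sides of (T1), (T3) and (T4). For (T3), take $f_i=r_i(P'+\tau A'^{-1})^{1/2}x_i$. For (T4), take $f_i=(x_i^\top v)b_i$. Part 3 does the same for (T2). By Markov's inequality, each of these four tests fails with probability at most $1/20$ when $C_1$ is large.

The vector $Y=A'^{1/2}\zeta$ is an orthogonal projection of $A'^{-1/2}G$. By Part 2 it has variance proxy $\sigma^2=C\tau$. Hence $\mathbb E\exp((b^\top Y)^2/(4\sigma^2))\le\sqrt2$ for every unit vector $b$. Fix $M\succeq0$. Applying Jensen's inequality over the eigenvectors of $A'^{-1/2}MA'^{-1/2}$, and then Markov's inequality, gives
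$$
\Pr\big[\|\zeta\|_M^2>C_1T\tau\operatorname{tr}(A'^{-1}M)\big]\le2\exp(-T). \tag{11}
$$
Thus (T5) fails with probability at most $2(2Q+1)\exp(-T)\le1/20$. All five tests pass with probability at least $3/4$. From now on we consider an accepted draw.

**Step 4: invariant (I3).** Take $\bar z=Z_{t-1}$ in (9). By (6), (7) and (3),
$$
\begin{aligned}
\|v-Z_{t-1}\|_{A'}^2&\le\|a-Z_{t-1}\|_A^2+\sum_q\mu_q(\eta+\kappa_t\pi_q'-\eta_t)\\
&\le\|a-Z_{t-1}\|_A^2+\Lambda/T^2 .
\end{aligned}
$$
By (I2), $\|a-z\|_A\le2^{1-t}\sqrt\Lambda$. Therefore
$$
\|v-Z_{t-1}\|_{A'}\le\|z-Z_{t-1}\|_A+(2^{1-t}+1/T)\sqrt\Lambda\le4\sqrt\Lambda . \tag{12}
$$
If $d>1/\varepsilon$, then $z_t-Z_t=v-Z_{t-1}$. Otherwise $z_t-Z_t=v+\zeta$, and (T5) and (5) give $\|\zeta\|_{A'}^2\le C_1T\tau d\le\Lambda/T^2$. In both cases the first inequality of (12) implies (I3).

We record one consequence. From (12), (6) and $\Sigma_q\preceq\pi_q'A'$,
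$$
\tau\|v\|_{\Sigma_q}^2\le32\pi_q'+2\tau\eta\le32(\pi'_q+\eta/\kappa). \tag{13}
$$

**Step 5: invariant (I1).** Since $\gamma_q^\top\zeta=0$,
$$
c_q(v+\zeta)-c_q(v)=2v^\top\Sigma_q\zeta+\|\zeta\|_{\Sigma_q}^2 .
$$
By (T5), the last term is at most $C_1T\pi'_q$. Lemma 5 implies $\Sigma_qA'^{-1}\Sigma_q\preceq\pi_q'\Sigma_q$. Hence (T5) and (13) give
$$
(v^\top\Sigma_q\zeta)^2\le C_1T\tau\,\pi_q'\|v\|_{\Sigma_q}^2\le32C_1T(\pi_q'+\eta/\kappa)^2 .
$$
The increase in $c_q$ is thus at most $CT(\pi'_q+\eta/\kappa)\le\kappa\pi'_q+\eta$. Combining this with (7) proves (I1).

**Step 6: invariant (I2).** Write $H_{<t}=\sum_{s<t}H_s$ and $H_{\le t}=H_{<t}+H$. The matrix $A_S$ equals $A+H_{<t}$ before the round and $A'+H_{\le t}$ after it. The sum $\sum_{i\in S}r_ix_i$ increases by $\sum_q\mu_q\gamma_q+G$. Using (8) and $G-A'\zeta=A'P'G$, we obtain the identity
$$
\rho_t=A'P'G-Hv-H_{<t}h-H_{\le t}\zeta .
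$$

Put $\theta=C_1T\sqrt{\tau T}$. Since $A_s\preceq A'$ for $s\le t$, test (T2) places both $H_{<t}$ and $H_{\le t}$ between $-\theta A'$ and $\theta A'$. Also $\|\zeta\|_{A'}\le\|G\|_{A'^{-1}}$. With (T3), (T4) and (13), this gives
$$
\begin{aligned}
\|A'P'G\|^2_{A'^{-1}}&=\|G\|_{P'}^2\le C\sum_q\mu_q\pi_q',\\
\|Hv\|^2_{A'^{-1}}&\le C\sum_q\mu_q\pi_q'+C\eta|\mu|/\kappa,\\
\|H_{<t}h\|^2_{A'^{-1}}&\le CT^3\tau\|h\|_{A'}^2,\\
\|H_{\le t}\zeta\|^2_{A'^{-1}}&\le CT^3\tau\|G\|_{A'^{-1}}^2\le CT^3\sum_q\mu_q\pi_q' .
\end{aligned}
$$
Each right side is at most $CT^3\beta/\kappa=C\beta/T$. By (10), for $C_0$ large,
$$
\|\rho_t\|^2_{A'^{-1}}\le C\beta/T\le4^{-t}\Lambda .
$$
This completes the induction.

**Step 7: conclusion.** Summing (10) over the rounds shows that the final counts satisfy $|\nu|\le4\Lambda/\eta$. By (T1), $|S|\le80\Lambda/\eta=\bar k$. By (I2), for $C_0$ large,
$$
\|A_S^{-1}\rho_T\|\le\tau\sqrt{\|A_T\|\,4^{-T}\Lambda}\le2^{-T}\sqrt{1+4/\eta}\le\eta . \tag{14}
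$$
By (I1), $L_q(u+z_T)\le L_q(u)+(2T+1)\eta\le5$. The function $\sqrt{L_q}$ is $1$-Lipschitz, so (2) and (14) give
$$
L_q(w_\Lambda(S))\le L_q(u)+(2T+7)\eta\le L_q(u)+\varepsilon .\qquad∎
$$

### B.4 Proof of Theorem 8

Let $M_q$ be the population second-moment matrix of $(x,y)$ minus its empirical counterpart on $V_q$. For every $w$,
$$
\mathcal L_q(w)-L_q(w)=(w,-1)^\top M_q(w,-1). \tag{15}
$$
We have $\mathbb E\|M_q\|_F\le2/\sqrt N$, and changing one sample changes $\|M_q\|_F$ by at most $4/N$. By McDiarmid's inequality, with probability at least $0.95$,
$$
\|M_q\|_F\le\chi:=C\sqrt{\log(2Q)/N}\qquad\text{for all }q .
$$
Fix such a sample. Then $L_q(u^*)\le\delta_q+2\chi$ for all $q$, and the same holds for $u$ by its definition. By Theorem 7, $w=w_\Lambda(S)$ satisfies $L_q(w)\le\delta_q+2\chi+\varepsilon$.

By (2), (I3) and (14), we can write $w=w^\circ+Z_T$ with $\|w^\circ\|\le6$. If $d\le1/\varepsilon$, then $Z_T=0$ and (15) is at most $37\chi$, which proves the theorem in this case.

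Now let $d>1/\varepsilon$. Let $F_q$ consist of the first $d$ columns of $M_q$, and put $\bar\Sigma_q=\mathbb E_{\mathcal P_q}xx^\top$. Given the past, an accepted draw is a single draw conditioned on an event of probability at least $1/2$. So by (11), for each fixed $M\succeq0$, the bound $\|\zeta_t\|_M^2\le C_1T\tau^2\operatorname{tr}M$ fails with probability at most $4\exp(-T)$.

Apply this to $M=F_q^\top F_q$ and $M=\bar\Sigma_q$, for all $q$ and $t$. Except with probability $8QT\exp(-T)\le0.05$, the triangle inequality and (5) give
$$
\|F_qZ_T\|^2\le C_1T^3\tau^2\chi^2\le\chi^2,\qquad\|Z_T\|_{\bar\Sigma_q}^2\le C_1T^3\tau^2\le\varepsilon .
$$
Expanding (15) at $w=w^\circ+Z_T$ now yields
$$
\mathcal L_q(w)-L_q(w)\le37\chi+2\sqrt{37}\,\chi+Z_T^\top(\bar\Sigma_q-\Sigma_q)Z_T\le50\chi+\varepsilon .
$$
Hence $\mathcal L_q(w)\le\delta_q+2\varepsilon+52\chi$ for all $q$. ∎
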